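# Monotone and Convex Perturbations and the Undecidability of Robustness for the MCP

Claude

*Autonomous unpublished manuscript*

A real matrix $M$, a multifunction $G:\mathbb R^n_+\hookrightarrow\mathbb R^n$ and a vector $q$ define the multivalued complementarity problem (MCP)

$$x\ge 0,\quad y\in Mx+G(x):\quad y+q\ge 0,\quad \langle y+q,x\rangle=0 .$$

We call $M$ robust for a class of perturbations if the solution set is nonempty and compact for every $q$ and every $G$ in the class. We prove that a matrix is robust for bounded Lipschitz monotone perturbations if and only if it is an $\mathbf R_0$-matrix of nonzero degree. For subdifferentials of convex Lipschitz functions the answer is different. A nonsingular symmetric $\mathbf R_0$-matrix whose number of negative eigenvalues is not five is robust if and only if at least one of the cones $\{x\ge0:\langle Mx,x\rangle<0\}$, $\{x\ge0:\langle M^{-1}x,x\rangle<0\}$ is not contractible. With five negative eigenvalues this condition is sufficient but not necessary. Finally, no algorithm decides robustness for subdifferentials of support functions of polytopes, even among symmetric $\mathbf R_0$-matrices with entries in $\{-1,0,1,2\}$.

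*Keywords:* Complementarity problem, robustness, monotone operator, support function, degree, h-cobordism, undecidability

*2020 Mathematics Subject Classification:* 90C33, 47H05, 57R80, 03D35

## 1. Introduction, notation and basic definitions

For a multifunction $F:\mathbb R^n_+\hookrightarrow\mathbb R^n$ and $q\in\mathbb R^n$, let $\mathcal S(q,F)$ be the set of solutions $x$ of

$$x\ge 0,\quad y\in F(x):\quad y+q\ge 0,\quad \langle y+q,x\rangle=0. \tag{1}$$

The asymptotic theory of (1), developed by Gowda and Pang [9], Flores-Bazán and López [6] and Flores-Bazán [5], derives solvability from the behavior of $F$ at infinity. Its conclusions persist when a copositive multifunction $G$ of lower order is added to $F$. The model perturbation is the subdifferential $\partial\sigma_C$ of the support function of a compact convex set, which arises in nondifferentiable programming; see [17]. We consider three classes of copositive, uniformly bounded perturbations on $\mathbb R^n_+$:

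- $\mathcal G_{\rm mon}$: single-valued, bounded, Lipschitz, monotone maps $G$ with $G(0)=0$;
- $\mathcal G_{\rm cvx}$: subdifferentials $\partial h$ of convex Lipschitz functions $h:\mathbb R^n\to\mathbb R$ with a minimum at the origin;
- $\mathcal G_{\rm pol}\subseteq\mathcal G_{\rm cvx}$: subdifferentials $\partial\sigma_C$, where $C$ is a polytope containing the origin.

A matrix $M$ is *$\mathcal G$-robust* if $\mathcal S(q,M+G)$ is nonempty and compact for all $q\in\mathbb R^n$ and all $G\in\mathcal G$. Taking $q=0$ and $G=0$ shows that a robust matrix belongs to $\mathbf R_0$, that is, $\mathcal S(0,M)=\{0\}$. By [5, Corollary 5.3] this necessary condition is sufficient, for all three classes, within García's class $\mathbf G(d)$, defined by $\mathcal S(d,M)=\{0\}$ for a vector $d>0$.

Outside $\mathbf G(d)$, the general sufficient condition is that the degree be nonzero. See [4, Chapter 6] for matrices, [8] for polynomial maps and [10] for weakly homogeneous maps. If arbitrary bounded continuous perturbations are allowed, Hopf's extension theorem makes this condition necessary. That theorem gives no control on monotonicity or convexity. For constant perturbations the condition is not necessary [13].

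The purpose of this paper is to determine how far the robustness property extends. Put

$$L(M)\doteq\{x\ge 0:\ \langle Mx,x\rangle<0\}.$$

This cone is empty exactly when $M$ is copositive; the empty set is not regarded as contractible. We obtain three answers.

1. An $\mathbf R_0$-matrix is $\mathcal G_{\rm mon}$-robust if and only if its degree is nonzero. The same criterion applies to asymptotically bounded cusco multifunctions whose asymptotic multifunction, in the sense of [5], is an $\mathbf R_0$-matrix (Theorem 4.1).
2. A nonsingular symmetric $\mathbf R_0$-matrix is $\mathcal G_{\rm cvx}$-robust if $L(M)$ or $L(M^{-1})$ is not contractible. The converse holds unless $M$ has exactly five negative eigenvalues, in which case it can fail (Theorem 5.3).
3. Both $\mathcal G_{\rm cvx}$-robustness and $\mathcal G_{\rm pol}$-robustness are undecidable. The $\mathcal G_{\rm pol}$-robust integer matrices are not recursively enumerable (Theorem 6.2).

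Thus no effectively generated list of verifiable sufficient conditions can exhaust the matrices that are robust for the model perturbation.

The main step is the construction of unsolvable problems within these perturbation classes. We move the vertex of a penalized orthant into the interior of the true one, and cancel all solutions there. A slowly varying re-scaling of the reflected resolvent then restores monotonicity or convexity.

Several ingredients are borrowed. We use Minty's parametrization [19, Chapter 12], and a reduction to the negative subspace in the spirit of Amann and Zehnder [2]. The passage from topology at infinity to critical points is the usual one of Morse and Conley theory [2]. Their cancellation rests on Smale's theorem [20]; compare Reineck [18]. Encoding a graph by a quadratic form goes back to Motzkin and Straus [16]. Franek and Krčál [7] proved undecidability of a different robustness problem, concerning zeros of underdetermined systems under all continuous perturbations of a given size.

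Section 2 studies homogeneous functions whose critical point can be removed, and Section 3 constructs unsolvable problems. Sections 4, 5 and 6 contain the three answers in the order above.

We write $\mathcal X$ for the set of *cusco* multifunctions on $\mathbb R^n_+$, that is, upper semicontinuous ones with nonempty compact convex values. Also $y=y^+-y^-$ is the decomposition into positive and negative parts, $e=(1,\dots,1)^\top$, and $\mathbb B_r$ is the closed ball of radius $r$ about the origin. The distance to, and the projection onto, a closed convex set $K$ are $d_K$ and $P_K$. For $x\ge0$ put $N(x)\doteq\{\nu\le 0:\langle\nu,x\rangle=0\}$, so that (1) reads $0\in F(x)+q+N(x)$. By compactness, every $M\in\mathbf R_0$ admits $\alpha>0$ such that

$$|Mx+\nu|\ge\alpha(|x|+|\nu|)\qquad\forall\,x\ge0,\ \nu\in N(x). \tag{2}$$

For a continuous positively homogeneous map vanishing only at the origin, $\deg$ denotes its Brouwer degree on the unit ball. The *degree* $\deg M$ of $M\in\mathbf R_0$ is that of $y\mapsto My^+-y^-$. A function is $C^{1,1}$ if its gradient is globally Lipschitz. Simply connected spaces are understood to be nonempty and path connected.

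## 2. Removable homogeneous functions and related properties

Let $E$ be a Euclidean space of dimension $m$, with unit sphere $S$. On the $C^{1,1}$ functions $g:E\to\mathbb R$ that are positively homogeneous of degree two we use the norm $\|g\|\doteq\max_S|\nabla g|$. Let $\mathcal H$ be the open set of those having no critical point except the origin, and set $\beta(g)\doteq\min_S|\nabla g|$. By Euler's identity, $g\in\mathcal H$ exactly when $0$ is a regular value of $g|_S$.

**Definition 2.1.** A function $g\in\mathcal H$ is *removable* if it coincides, outside a bounded set, with a $C^{1,1}$ function that has no critical points.

If $m=0$, the only point of $E$ is critical, so $g$ is not removable. In the rest of this section $m\ge1$.

**Lemma 2.2.**

(a) *Let $g\in\mathcal H$. If some $C^{1,1}$ function $\tilde g$ without critical points satisfies*
$$\limsup_{|\zeta|\to\infty}\frac{|\nabla\tilde g(\zeta)-\nabla g(\zeta)|}{|\zeta|}<\frac{\beta(g)}5,$$
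*then $g$ is removable.*

(b) *Removability and the homotopy types of $\{g<0\}$ and $\{g>0\}$ are locally constant on $\mathcal H$.*

**Proof.** (a): Choose $0<\delta<\beta(g)/5$ with $|\nabla\tilde g-\nabla g|\le\delta|\zeta|$ for large $\zeta$. Then $|\tilde g-g|\le\delta|\zeta|^2$ for large $\zeta$. Let $\rho:E\to[0,1]$ be smooth, equal to $1$ on $\mathbb B_1$ and to $0$ outside $\mathbb B_2$, with $|\nabla\rho|\le2$. For large $r$, the gradient of $g+\rho(\cdot/r)(\tilde g-g)$ differs from $\nabla g$ by at most $5\delta|\zeta|$ on $r\le|\zeta|\le2r$. Elsewhere this function equals $\tilde g$ or $g$. Hence it has no critical points.

(b): If $\|g'-g\|<\beta(g)/6$, then also $\|g'-g\|<\beta(g')/5$. By (a), $g$ is removable if and only if $g'$ is.

For the homotopy types we work on $S$. Choose $\delta>0$ and a smooth vector field $X$ on $S$ with $Xg>0$ on $\{|g|\le\delta\}$. For $g'$ near $g$ we have $Xg'>0$ on this set and $|g'-g|<\delta/2$ on $S$. Thus
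$$\{g<-\delta/2\}\subseteq\{g'<0\}\subseteq\{g<\delta/2\}.$$
The forward flow of $-X$ preserves the first two sets, and carries the second into the first after a fixed time. The first inclusion is therefore a homotopy equivalence. This applies also to $g'=g$. The positive sets are treated by changing signs. □

We use the h-cobordism theorem in its relative form; see [20], [15, Theorem 9.1] and, for ends with boundary, [23, Chapter 5].

> Let $W$ be a compact smooth manifold with corners, of dimension at least six, with boundary $W_-\cup(\Sigma\times[-a,a])\cup W_+$, where $\partial W_\pm=\Sigma\times\{\pm a\}$. Let $f:W\to[-a,a]$ be smooth, without critical points near $\partial W$, with $f^{-1}(\pm a)=W_\pm$ and $f(\sigma,t)=t$ on $\Sigma\times[-a,a]$. If $W,W_-,W_+$ are simply connected and $H_*(W,W_-)=0$, then $f$ agrees near $\partial W$ with a smooth function without critical points.

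**Theorem 2.3.** *Let $g\in\mathcal H$.*

(a) *If $g$ is removable, then $\{g<0\}$ and $\{g>0\}$ are contractible.*

(b) *If $m\le4$ and both sets are contractible, then $g$ is removable.*

(c) *If $m\ge6$, $\{g<0\}$ is contractible and $\{g>0\}$ is simply connected, then $g$ is removable.*

**Proof.** (a): Let $\tilde g$ be as in Definition 2.1. The field $\nabla\tilde g/|\nabla\tilde g|^2$ is bounded and locally Lipschitz. Its flow gives a homeomorphism $E\cong\{\tilde g=a\}\times\mathbb R$ for every $a$, so all level sets of $\tilde g$ are contractible. For large $a>0$ we have $\{\tilde g=\pm a\}=\{g=\pm a\}$. By homogeneity, this set is homotopy equivalent to $\{\pm g>0\}$.

In (b) and (c) we may assume, by Lemma 2.2(b), that $g$ is smooth away from the origin.

(b): For $2\le m\le4$ the set $\{g\le0\}\cap S$ is a compact contractible smooth domain in $S$, and hence a smooth ball. This is clear for $m\le3$. For $m=4$ its boundary is a homology 2-sphere, hence a 2-sphere, and Alexander's theorem [11, Theorem 1.1] applies. By the disc theorem [12, Chapter 8], an isotopy of $S$ carries this ball onto the hemisphere $\{\zeta_1\le0\}$.

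This joins $g$, within $\mathcal H$, to a function having the sign of $\zeta_1$. For $m=1$, $g$ already has that sign after a choice of coordinate. The segment from such a function to $|\zeta|\zeta_1$ lies in $\mathcal H$, because on $\{\zeta_1=0\}$ both gradients point to the same side. Finally, $|\zeta|\zeta_1$ is removable by Lemma 2.2(a), applied with $\tilde g=\zeta_1\sqrt{1+|\zeta|^2}$, for which $\partial_1\tilde g>0$. Lemma 2.2(b) gives the conclusion.

(c): Let $f$ be a smooth function on $E$ equal to $g$ outside $\mathbb B_1$. Choose $a$ larger than $|f|$ and $|g|$ on $\mathbb B_1$. The set $V\doteq\{|f|\le a\}=\{|g|\le a\}$ is star-shaped. Its two boundary parts $V_\pm\doteq\{g=\pm a\}$ are homotopy equivalent to $\{\pm g>0\}$.

Put $\Sigma\doteq\{g=0\}\cap S$. Along the flow of $\nabla g/|\nabla g|^2$, the quantity $|\zeta|^2$ changes at rate at most $2/\beta(g)$. For large $r$, the flow from $\{g=0,\ |\zeta|\ge r\}$ during times $t\in[-a,a]$ therefore stays outside $\mathbb B_1$. It identifies $\Sigma\times[r,\infty[\,\times[-a,a]$ with a closed set $Z\subseteq V$ on which $g=t$. By the same estimate, $Z$ contains all points of $V$ of sufficiently large norm.

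The closure $W$ of $V\setminus Z$ is thus a compact manifold with corners, with $\mathbb B_1$ in its interior. Shrinking the factor $[r,\infty[$ retracts $V$ by deformation onto $W$, and $V_\pm$ onto $W_\pm\doteq W\cap V_\pm$. So $W$ and $W_-$ are contractible and $W_+$ is simply connected. The h-cobordism theorem removes the critical points of $f$ inside $W$, and there are none outside. □

**Proposition 2.4.** *For $m=5$ there is a non-removable $g\in\mathcal H$, smooth away from the origin, such that $\{g<0\}$ and $\{g>0\}$ are contractible.*

**Proof.** There is a decomposition $S^4=Y_-\cup Y_+$ into compact contractible smooth manifolds with common boundary $\Sigma$, such that the identity of $\Sigma$ does not extend to a diffeomorphism $Y_-\to Y_+$. These are Akbulut's corks; see [1] and [14, Section 1 and Addendum (B)].

Let $(\sigma,s)$ be coordinates on a two-sided collar of $\Sigma$, with $s\le0$ on $Y_-$. Choose $g$ so that $g|_S$ is smooth, equals $s$ near $\Sigma$, is negative inside $Y_-$ and is positive inside $Y_+$.

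Suppose that $g$ is removable. By $C^1$ approximation on a compact set, the function $\tilde g$ without critical points may be taken smooth. Fix $a$ so large that $\{\tilde g=\pm a\}=\{g=\pm a\}$. A partition of unity gives a bounded smooth field $X$ on $\{|\tilde g|\le a\}$ with $X\tilde g=1$ which, outside a compact set, equals $|\zeta|^{-2}\partial/\partial s$ in the coordinates $(|\zeta|,\sigma,s)$.

Its flow maps $\{g=-a\}$ diffeomorphically onto $\{g=a\}$. Under radial projection this is a diffeomorphism $\operatorname{int}Y_-\to\operatorname{int}Y_+$, given near $\Sigma$ by $(\sigma,s)\mapsto(\sigma,-s)$. It extends by the identity on $\Sigma$, a contradiction. □

## 3. Reduction to the negative subspace and unsolvable problems

Let $A$ be a nonsingular symmetric matrix with $m$ negative eigenvalues. Fix a *normal form*

$$A=B^\top(I-2\pi)B, \tag{3}$$

where $B$ is invertible and $\pi$ is the orthogonal projection onto an $m$-dimensional subspace $E$. For a maximal monotone operator $T$ on $\mathbb R^n$, set
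$$T'\doteq B^{-\top}TB^{-1},\qquad U\doteq I-2(I+T')^{-1},\qquad \varphi_T\doteq\pi U|_E .$$
By Minty's theorem [19, Chapter 12], $T\mapsto U$ is a bijection onto the nonexpansive maps of $\mathbb R^n$, and the graph of $T'$ is parametrized by

$$z\longmapsto(a,b)=\Big(\frac{z-U(z)}2,\ \frac{z+U(z)}2\Big). \tag{4}$$

For a proper lower semicontinuous convex function $f$, set
$$\Theta_f(z)\doteq\min_x\{2f(x)+|Bx-z|^2\}-\tfrac12|z|^2,\qquad g_f\doteq\Theta_f|_E .$$
If $T=\partial f$, the gradient formula for Moreau envelopes gives $U=\nabla\Theta_f$ and $\varphi_T=\nabla g_f$. Let $\mathcal M$ denote the set of strongly monotone Lipschitz maps $\mathbb R^n\to\mathbb R^n$.

**Lemma 3.1.**

(a) *The map $x\mapsto2\pi Bx$ is a bijection from the zeros of $A+T$ onto the zeros of $\varphi_T$.*

(b) *$T\in\mathcal M$ if and only if $U$ has Lipschitz constant less than one. In that case $T$ is a gradient if and only if $U$ is.*

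(c) *If $T\in\mathcal M$ is positively homogeneous and $A+T$ vanishes only at the origin, then $\deg(A+T)=\deg\varphi_T$, the latter being $1$ when $m=0$.*

**Proof.** (a): With $a=Bx$ and the notation of (4),

$$(I-2\pi)a+b=z-2\pi a=(I-\pi)z+\pi U(z). \tag{5}$$

This vanishes exactly when $z\in E$ and $\varphi_T(z)=0$, and then $z=2\pi a$.

(b): Increments in (4) satisfy $4\langle\Delta a,\Delta b\rangle=|\Delta z|^2-|\Delta U|^2$. If $T\in\mathcal M$, the left side is at least a fixed positive multiple of $|\Delta z|^2$, so $U$ is a contraction. If $U$ is a contraction, then $z\mapsto a$ and $z\mapsto b$ are bi-Lipschitz bijections, and the identity gives $T\in\mathcal M$.

If in addition $U$ is a gradient, then $(I-U)/2$ is the gradient of a strongly convex function. Its inverse $I+T'$ is the gradient of the conjugate function, so $T$ is a gradient. The converse was noted above.

(c): The map $z\mapsto a$ has degree one, and $\det B^\top\det B>0$. Hence $\deg(A+T)$ is the degree of (5) as a function of $z$. The homotopy $(I-\pi)z+\pi U(\pi z+t(I-\pi)z)$, $t\in[0,1]$, vanishes only at $z=0$. It joins (5) to the product of $\varphi_T$ and the identity of $E^\perp$. □

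**Lemma 3.2.** *Let $T\in\mathcal M$ be positively homogeneous, and let $A+T$ vanish only at the origin.*

(a) *If $\deg(A+T)=0$, there is $\tilde T\in\mathcal M$, equal to $T$ outside a bounded set, such that $A+\tilde T$ has no zeros.*

(b) *If $T=\nabla f$ with $f(0)=0$, and $g_f$ is removable, there is such a $\tilde T$ which is a gradient.*

**Proof.** For any $r>0$ and $\theta,\eta\in\,]0,1[$ there is a smooth $\chi:[0,\infty[\,\to[\theta,1]$ such that

$$\chi=\theta\ \text{ on }[0,2r],\qquad\chi=1\ \text{ near }+\infty,\qquad |t\chi'(t)|\le\eta\chi(t),\quad|t^2\chi''(t)|\le\eta\chi(t). \tag{6}$$

Indeed, let $\omega:\mathbb R\to[\ln\theta,0]$ be smooth, equal to $\ln\theta$ on $]-\infty,0]$ and to $0$ on $[1,\infty[$. Then $\chi(t)=\exp\omega(s\ln(t/2r))$ satisfies (6) for small $s>0$.

Let $\kappa\in\,]0,1[$ be a Lipschitz constant of $U$; note that $|U(z)|\le\kappa|z|$. Let $\rho$ be a smooth compactly supported function on $E^\perp$ with $\rho(0)=1$. By Lemma 3.1 and (4), it suffices to find a contraction $\tilde U$, equal to $U$ outside a bounded set, such that $\pi\tilde U|_E$ has no zeros. In case (b), $\tilde U$ must also be a gradient.

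(a): Here $m\ge1$ and $\deg\varphi_T=0$. By Hopf's theorem [12, Chapter 5], or directly if $m=1$, the map $\varphi_T$ can be changed in the unit ball into a continuous map without zeros. By uniform approximation there is a smooth compactly supported $k:E\to E$ such that $\varphi_T+k$ has no zeros. Put
$$U_1(z)\doteq U(z)+\rho(z-\pi z)\,k(\pi z).$$
Choose $r$ with $U_1=U$ outside $\mathbb B_r$. Choose $\theta$ such that $\theta U_1$ is $\kappa$-Lipschitz, and $\eta$ such that $\kappa(1+\eta)<1$.

Let $\tilde U(z)\doteq\chi(|z|)U_1(z)$. Its local Lipschitz constant is at most $\kappa$ on $|z|<2r$, and at most $\kappa(1+\eta)$ on $|z|>r$. So $\tilde U$ is a contraction, and $\pi\tilde U|_E=\chi(|\cdot|)(\varphi_T+k)$ has no zeros.

(b): Let $k$ be a compactly supported $C^{1,1}$ function such that $g_f+k$ has no critical points. Put
$$\Theta_1(z)\doteq\Theta_f(z)+\rho(z-\pi z)\,k(\pi z).$$
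Choose $r$ with $\Theta_1=\Theta_f$ outside $\mathbb B_r$, and $\theta$ such that $\theta\nabla\Theta_1$ is $\kappa$-Lipschitz. Choose $\eta<\beta(g_f)$ with $\kappa(1+3\eta)<1$. Let $\tilde U$ be the gradient of $\chi(|z|)\Theta_1(z)$.

On $|z|<2r$ we have $\tilde U=\theta\nabla\Theta_1$, which has the required properties there. On $|z|>r$,
$$\tilde U(z)=\chi(|z|)U(z)+\Theta_f(z)\chi'(|z|)\frac z{|z|},\qquad|\Theta_f(z)|\le\frac\kappa2|z|^2 .$$
By (6), the local Lipschitz constant is at most $\kappa(1+3\eta)$. For $\zeta\in E$ in this region,
$$|\pi\tilde U(\zeta)|\ge\chi(|\zeta|)\big(\beta(g_f)-\kappa\eta/2\big)|\zeta|>0.\qquad\square$$

We now return to the orthant. For $\varepsilon>0$ put
$$f_\varepsilon(y)\doteq\frac\varepsilon2|y|^2+\frac1{2\varepsilon}|y^-|^2,\qquad T_\varepsilon(y)\doteq\nabla f_\varepsilon(y)=\varepsilon y-\frac1\varepsilon y^- .$$

**Lemma 3.3.** *Let $M\in\mathbf R_0$, let $\alpha$ be as in (2), and let $0<\varepsilon<\min\{1,\alpha/(1+\|M\|)\}$.*

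(a) *$M+T_\varepsilon$ vanishes only at the origin, and $\deg(M+T_\varepsilon)=\deg M$.*

(b) *Suppose that $T\in\mathcal M$ equals $T_\varepsilon$ outside a bounded set and that $M+T$ has no zeros. Then $\mathcal S(q,M+G)=\emptyset$ for some $q$ and some $G\in\mathcal G_{\rm mon}$. If $T$ is a gradient, one can take $G\in\mathcal G_{\rm mon}\cap\mathcal G_{\rm cvx}$.*

**Proof.** Let $y\ne0$, $t\in[0,1]$, and let $\mu\in N(y^+)$ satisfy $|y^-|\le\varepsilon|\mu|$. By (2),

$$|My^++\mu+t(\varepsilon y-My^-)|\ge\big(\alpha-\varepsilon(1+\|M\|)\big)(|y^+|+|\mu|)>0. \tag{7}$$

(a): With $\mu=-y^-/\varepsilon$, this gives an admissible homotopy from $M+T_\varepsilon$ to $y\mapsto My^+-y^-/\varepsilon$. By (2), the coefficient $1/\varepsilon$ can then be moved to $1$.

(b): Replacing $T$ by $T(s\,\cdot)/s$ with $s$ large, we may assume that $T(y)=T_\varepsilon(y)$ for $|y|\ge1$. Set
$$H(x)\doteq T(x-e)-Me .$$
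We claim that $\mathcal S(0,M+H)=\emptyset$. Otherwise $My+T(y)+\nu=0$ for some $x\ge0$ and $\nu\in N(x)$, where $y=x-e$. Since $M+T$ has no zeros, $\nu\ne0$. Now $\nu$ is supported on the indices with $y_i=-1$. Hence $|y|\ge1$ and $T(y)=T_\varepsilon(y)$. Moreover, $\mu\doteq\nu-y^-/\varepsilon$ belongs to $N(y^+)$ and $|y^-|\le\varepsilon|\mu|$. This contradicts (7) with $t=1$.

It remains to make $H$ bounded. For $x\ge0$ we have $|(x-e)^-|\le\sqrt n$, so $|H(x)|\le\varepsilon|x|+C_0$ for some constant $C_0$. Let $N_{\mathbb B_r}$ be the normal cone operator of $\mathbb B_r$, and define
$$G_r\doteq(H^{-1}+N_{\mathbb B_r})^{-1}.$$
The operator in parentheses is maximal monotone and strongly monotone, since $H^{-1}\in\mathcal M$. Hence $G_r$ is an everywhere defined, Lipschitz, monotone map with values in $\mathbb B_r$. If $H$ is a gradient, that operator is a subdifferential, and so is $G_r$.

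If $|H(x)|\le r$ then $G_r(x)=H(x)$. Consequently $|G_r(x)|\le|H(x)|$ for all $x$. By (2), every $x\in\mathcal S(0,M+G_r)$ satisfies $|x|\le C_0/(\alpha-\varepsilon)$. For large $r$, the maps $G_r$ and $H$ agree on that ball, and so $\mathcal S(0,M+G_r)=\emptyset$. Take $q=G_r(0)$ and $G=G_r-q$. □

## 4. Monotone perturbations and the degree

Let $c:\,]0,\infty[\,\to\,]0,\infty[$ tend to $+\infty$ at infinity. We say that $F\in\mathcal X$ is *$c$-asymptotic to the matrix $M$* if
$$\lambda_k\to+\infty,\quad x^k\ge0,\quad\frac{x^k}{\lambda_k}\to v,\quad y^k\in F(x^k)\quad\Longrightarrow\quad\frac{y^k}{c(\lambda_k)}\to Mv .$$
In the language of [5], $F$ is $c$-asymptotically bounded at every $v\ge0$ and $F_c^\infty=M$. An example from [5] is $F(x)=M_1x+\ln(1+|x|)Mx$, with $c(t)=t\ln(1+t)$.

**Theorem 4.1.** *Let $F\in\mathcal X$ be $c$-asymptotic to $M\in\mathbf R_0$. The following assertions are equivalent:*

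(a) $\deg M\ne0$;

(b) *$\mathcal S(q,F+G)$ is nonempty and compact for all $q$ and all $G\in\mathcal X$ that are $c$-asymptotic to the zero matrix;*

(c) *$\mathcal S(q,F+G)\ne\emptyset$ for all $q$ and all $G\in\mathcal G_{\rm mon}$.*

*In particular, a matrix is $\mathcal G_{\rm mon}$-robust if and only if it belongs to $\mathbf R_0$ and has nonzero degree.*

**Proof.** (a) $\Longrightarrow$ (b): This is the standard degree argument. The multifunction $F_1=F+G+q$ is $c$-asymptotic to $M$. As $\lambda\to\infty$, the multifunctions $y\mapsto F_1(\lambda y^+)/c(\lambda)-y^-$ converge to $My^+-y^-$ uniformly on the unit sphere. For large $\lambda$ they have nonzero degree [3], and hence a zero $y$. Then $\lambda y^+$ is a solution. The solution set is closed. An unbounded sequence of solutions would give, after normalization, a nonzero element of $\mathcal S(0,M)$.

(b) $\Longrightarrow$ (c): Bounded maps are $c$-asymptotic to zero.

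(c) $\Longrightarrow$ (a): Suppose that $\deg M=0$. Fix $\varepsilon$ as in Lemma 3.3, and $\delta\in\,]0,\varepsilon[$ such that $A\doteq\frac12(M+M^\top)+\delta I$ is nonsingular. The map $T\doteq M-A+T_\varepsilon$ belongs to $\mathcal M$, and $A+T=M+T_\varepsilon$ has degree zero. Let $\tilde T$ be given by Lemma 3.2(a). Since $A-M$ is monotone, Lemma 3.3(b) applies to $\tilde T+A-M$. We obtain $q$ and $G\in\mathcal G_{\rm mon}$ with $\mathcal S(q,M+G)=\emptyset$.

To pass from $M$ to $F$, we first show that

$$c(\lambda')/c(\lambda)\to+\infty\quad\text{as }\lambda\to+\infty\text{ and }\lambda'/\lambda\to+\infty. \tag{8}$$

Fix $0\ne v\ge0$; then $Mv\ne0$. If $\lambda_k\to\infty$, $t_k\to t\in[1,2]$ and $y^k\in F(t_k\lambda_kv)$, then $y^k/c(\lambda_k)\to tMv$ and $y^k/c(t_k\lambda_k)\to Mv$. Thus $c(t\lambda)/c(\lambda)\to t$ uniformly on $[1,2]$, and (8) follows by iteration.

Put $G^k(x)\doteq c(k)G(x/k)$, which belongs to $\mathcal G_{\rm mon}$. By (c) there is $x^k\in\mathcal S(c(k)q,F+G^k)$ for each $k$. Dividing the complementarity relations by $c(k)$ shows that any limit point of $x^k/k$ lies in $\mathcal S(q,M+G)$. Hence $|x^k|/k\to\infty$. Dividing instead by $c(|x^k|)$ and using (8), we find that any limit point of $x^k/|x^k|$ lies in $\mathcal S(0,M)$. This contradicts $M\in\mathbf R_0$. □

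## 5. Convex perturbations and a robustness criterion

Let $M$ be symmetric and nonsingular, with $m$ negative eigenvalues. Fix any normal form (3) for $A=M$, and set
$$K\doteq B\,\mathbb R^n_+,\qquad g_M(\zeta)\doteq d_K(\zeta)^2-\tfrac12|\zeta|^2\quad(\zeta\in E).$$
This is the function $g_f$ for $f$ the indicator function of $\mathbb R^n_+$. By Lemma 3.1(a), $g_M\in\mathcal H$ if and only if $M\in\mathbf R_0$.

**Lemma 5.1.** *The sets $\{g_M<0\}$ and $\{g_M>0\}$ are homotopy equivalent to $L(M)$ and $L(M^{-1})$, respectively.*

**Proof.** Put $Q(a)\doteq\langle(I-2\pi)a,a\rangle$. For $a\in\mathbb R^n$ and $\zeta\in E$,

$$\Phi(a,\zeta)\doteq|a-\zeta|^2-\tfrac12|\zeta|^2=Q(a)+\tfrac12|\zeta-2\pi a|^2. \tag{9}$$

The function $\Phi$ is convex in each variable separately. Its minimum over $a\in K$ is $g_M(\zeta)$, attained at $P_K\zeta$. Its minimum over $\zeta\in E$ is $Q(a)$, attained at $2\pi a$.

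Therefore $a\mapsto2\pi a$ and $\zeta\mapsto P_K\zeta$ map the sets $\{a\in K:Q(a)<0\}=B\,L(M)$ and $\{g_M<0\}$ into each other. Both compositions are homotopic to the identity along segments. Indeed, $\zeta$ and $2\pi P_K\zeta$ lie in the convex set $\{\Phi(P_K\zeta,\cdot)<0\}$, while $a$ and $P_K(2\pi a)$ lie in the convex set $K\cap\{\Phi(\cdot,2\pi a)<0\}$.

For the polar cone $K^\circ=-B^{-\top}\mathbb R^n_+$, Moreau's decomposition gives $-g_M=d_{K^\circ}^2-\frac12|\cdot|^2$. Also $Q(-B^{-\top}x)=\langle M^{-1}x,x\rangle$. The same argument, applied to $K^\circ$, proves the second assertion. □

We write $M\oplus1$ for the block diagonal matrix of order $n+1$ with blocks $M$ and $1$.

**Theorem 5.2.** *Let $M\in\mathbf R_0$ be symmetric and nonsingular. The following assertions are equivalent:*

(a) *$g_M$ is not removable;*

(b) *$\mathcal S(q,M+\partial h)$ is nonempty and compact for all $q$ and all convex $h:\mathbb R^n\to\mathbb R$ with $\max_{y\in\partial h(x)}|y|=o(|x|)$ as $|x|\to\infty$;*

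(c) *$M$ is $\mathcal G_{\rm cvx}$-robust;*

(d) *$M\oplus1$ is $\mathcal G_{\rm pol}$-robust.*

*If they fail, then $\mathcal S(q,(M\oplus1)+\partial\sigma_C)=\emptyset$ for a rational vector $q$ and a rational polytope $C\ni0$.*

**Proof.** (a) $\Longrightarrow$ (b): Compactness follows from (2). Suppose that the solution set is empty. Let $f$ equal $h+\langle q,\cdot\rangle$ on $\mathbb R^n_+$ and $+\infty$ elsewhere, and let $T=\partial f$. By Lemma 3.1(a), $g_f$ has no critical points; in particular $m\ge1$.

The point $a=(I+T')^{-1}\zeta$ satisfies
$$a=P_K(\zeta-y)\quad\text{for some }y\in B^{-\top}\big(q+\partial h(B^{-1}a)\big).$$
Since the resolvent is nonexpansive, $|a|\le|\zeta|+O(1)$, and so $|y|=o(|\zeta|)$. Therefore
$$|\nabla g_f(\zeta)-\nabla g_M(\zeta)|\le2|a-P_K\zeta|\le2|y|=o(|\zeta|).$$
By Lemma 2.2(a), $g_M$ is removable, contrary to (a).

(b) $\Longrightarrow$ (c): This is immediate.

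(c) $\Longrightarrow$ (a): Suppose that $g_M$ is removable. As $\varepsilon\downarrow0$, the functions $f_\varepsilon\circ B^{-1}$ epi-converge to the indicator function of $K$. Their proximal maps converge pointwise to $P_K$ [19, Theorems 12.32 and 12.35]. Being nonexpansive, they converge uniformly on bounded sets. Hence $\|g_{f_\varepsilon}-g_M\|\to0$, and $g_{f_\varepsilon}$ is removable for small $\varepsilon$ by Lemma 2.2(b).

Apply Lemma 3.2(b) with $A=M$ and $T=T_\varepsilon$, and then Lemma 3.3(b). This gives an unsolvable problem with $G\in\mathcal G_{\rm cvx}$.

(a) $\Longrightarrow$ (d): For the normal form given by $B\oplus1$ and $\pi\oplus0$ we have $g_{M\oplus1}=g_M$. Apply (a) $\Longrightarrow$ (b) to $M\oplus1$.

(d) $\Longrightarrow$ (c): Suppose that (c) fails. Absorbing $q$, we obtain a convex $\Lambda$-Lipschitz function $h$ with $\mathcal S(0,M+\partial h)=\emptyset$. Take affine minorants of $h$ that are exact at the points of a dense sequence. Approximate the coefficients of the first $k$ of them, within $1/k$, by rational ones. We get $(\Lambda+1)$-Lipschitz functions
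$$h_k(x)=\max_{j\le k}\{\langle a_j^k,x\rangle+b_j^k\}$$
converging to $h$ uniformly on bounded sets. Choose a positive integer $s_k$ with $s_k^2\ge(k+1)\max_j|b_j^k|$, and put
$$C_k\doteq\operatorname{co}\big\{(a_j^k,\ b_j^k/s_k-s_k):\ j\le k\big\}\subseteq\mathbb R^{n+1}.$$

Let $(x,t)\in\mathcal S(0,(M\oplus1)+\partial\sigma_{C_k})$, with associated subgradient $(a,b/s_k-s_k)$. Put $\tau\doteq t/s_k$. Then $(a,b)$ maximizes $\langle a,x\rangle+b\tau$ over $\operatorname{co}\{(a_j^k,b_j^k):j\le k\}$. The last inequality in (1) gives $\tau\ge1-b/s_k^2>0$. By complementarity it is an equality, so $|\tau-1|\le1/(k+1)$. The point $u=x/\tau$ satisfies
$$a\in\partial h_k(u),\qquad0\in\tau Mu+a+N(u).$$
By (2), $u$ is bounded independently of $k$, and so is $a$.

If such solutions existed for infinitely many $k$, a limit point of $u$ would belong to $\mathcal S(0,M+\partial h)$. Thus there are none for large $k$. Let $q$ be a vertex of such a $C_k$, and let $C=C_k-q$. This contradicts (d), and also proves the last assertion. □

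**Theorem 5.3.** *Let $M\in\mathbf R_0$ be symmetric and nonsingular, with $m$ negative eigenvalues.*

(a) *If $L(M)$ or $L(M^{-1})$ is not contractible, then $M$ is $\mathcal G_{\rm cvx}$-robust.*

(b) *If $m\ne5$, the converse of (a) holds.*

(c) *There is such a matrix with $m=5$ which is $\mathcal G_{\rm cvx}$-robust although $L(M)$ and $L(M^{-1})$ are contractible.*

**Proof.** Parts (a) and (b) follow from Theorem 5.2, Lemma 5.1 and Theorem 2.3. When $m=0$, both cones are empty and $g_M$ is not removable.

(c): Let $g$ be the function on $E=\mathbb R^5$ given by Proposition 2.4. By Lemma 2.2(b), it suffices to approximate $g$ arbitrarily well by positive multiples of functions $g_M$. For a closed convex cone $K\subseteq E\times\mathbb R^p$, write $g^K\doteq(d_K^2-\frac12|\cdot|^2)|_E$.

For small $\eta>0$ the function $\psi(u)=(|u|^2+\eta g(u))^{1/2}$ is convex. Indeed, it is homogeneous of degree one and $C^2$-close on $S$ to the Euclidean norm. Let $K_\eta\subseteq E\times\mathbb R$ be its epigraph. By (9),
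$$g^{K_\eta}(\zeta)=\min_{u\in E}\big\{\eta g(u)+\tfrac12|\zeta-2u|^2\big\}.$$
At the minimizer $u=\pi P_{K_\eta}\zeta$ we have $\nabla g^{K_\eta}(\zeta)=\zeta-2u=\frac\eta2\nabla g(u)$. Thus $u\to\zeta/2$ uniformly on $S$ as $\eta\downarrow0$, and $\|4\eta^{-1}g^{K_\eta}-g\|\to0$.

Fix a small $\eta$. Set convergence of closed convex cones implies uniform convergence of their projections on bounded sets, and hence convergence of the functions $g^K$ in norm. We may therefore replace $K_\eta$ by a subcone generated by vectors $c_1,\dots,c_n$ spanning $\mathbb R^6$.

Choose $d_j\in\mathbb R^{n-6}$ such that the vectors $(c_j,d_j)$ form a basis of $\mathbb R^n$. Let $B_\delta$ have columns $(c_j,\delta d_j)$. Since the subcone is pointed, $B_\delta\mathbb R^n_+$ converges to its product with $\{0\}$ as $\delta\downarrow0$. For small $\delta>0$, take $M=B_\delta^\top(I-2\pi)B_\delta$. It belongs to $\mathbf R_0$ because $g_M\in\mathcal H$. □

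**Remark 5.4.** Singular symmetric matrices $M\in\mathbf R_0$ reduce to the nonsingular case: $M$ is $\mathcal G_{\rm cvx}$-robust if and only if $M+\delta I$ is so for all small $\delta>0$. Indeed, let $G\in\mathcal G_{\rm cvx}$. If $\mathcal S(q,M+G)=\emptyset$, then (2) and compactness give $\mathcal S(q,M+\delta I+G)=\emptyset$ for small $\delta$. Conversely, if the latter set is empty for some $0<\delta<\alpha$, then (2) gives $\mathcal S(q,M+\delta P_{\mathbb B_r}+G)=\emptyset$ for large $r$, and $\delta P_{\mathbb B_r}+G\in\mathcal G_{\rm cvx}$.

## 6. Some undecidability results

Let $\Gamma$ be a graph on $\{1,\dots,n\}$, and write $i\not\sim j$ when $i$ and $j$ are distinct and non-adjacent. Its *clique complex* $X(\Gamma)$ consists of the points of the standard simplex whose support is a clique. Define the symmetric matrix $M_\Gamma$ by
$$(M_\Gamma)_{ij}\doteq\begin{cases}-1&\text{if }i=j,\\ \phantom{-}2&\text{if }i\not\sim j,\\ \phantom{-}0&\text{otherwise.}\end{cases}$$

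**Lemma 6.1.** *The matrix $M_\Gamma$ is nonsingular and belongs to $\mathbf R_0$. The cone $L(M_\Gamma)$ is homotopy equivalent to $X(\Gamma)$, and $1-\deg M_\Gamma$ is the Euler characteristic of $X(\Gamma)$.*

**Proof.** Since $M_\Gamma\equiv I\pmod 2$, its determinant is odd. If $x\in\mathcal S(0,M_\Gamma)$ and $x_i>0$, then $x_i=2\sum_{j\not\sim i}x_j$. So $x_j>0$ for some $j\not\sim i$, and $x_i\ge2x_j\ge4x_i$, which is impossible. Thus $M_\Gamma\in\mathbf R_0$.

Let $p(x)\doteq\sum_{i\not\sim j}x_ix_j$, summed over ordered pairs, so that $\langle M_\Gamma x,x\rangle=2p(x)-|x|^2$. For $x\ge0$ and $t\in[0,1]$ put
$$\mu_i\doteq\min\{x_i,\ \max_{j\not\sim i}x_j\},\qquad x^t\doteq x-t\mu\ge0,$$
where an empty maximum is zero. If $i\not\sim j$ and $x_i\le x_j$, then $\mu_i=x_i$. Hence $p(x^t)\le(1-t)p(x)$. Also $\langle x,\mu\rangle\le p(x)$, so $|x^t|^2\ge|x|^2-2tp(x)$. Together these give
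$$\langle M_\Gamma x^t,x^t\rangle\le\langle M_\Gamma x,x\rangle .$$
Moreover $\mu=0$ when $p(x)=0$. We have thus retracted $L(M_\Gamma)$ by deformation onto $\{x\ge0:x\ne0,\ p(x)=0\}$, which is homeomorphic to $X(\Gamma)\times\,]0,\infty[$.

Finally, if $x\in\mathcal S(e,M_\Gamma)$ and $x_i>0$, then $x_i=1+2\sum_{j\not\sim i}x_j$. So the support of $x$ contains no non-adjacent pair. The solutions are therefore exactly the indicator vectors of the cliques $\sigma$, including the empty one. Each is strictly complementary and has index $\operatorname{sgn}\det(M_\Gamma)_{\sigma\sigma}=(-1)^{|\sigma|}$. Summing gives the degree. □

We use Novikov's theorem that no algorithm decides whether a finite simplicial complex is contractible; see [22, §10] and [21, Appendix].

**Theorem 6.2.** *Let $\mathcal A$ be the set of nonsingular symmetric $\mathbf R_0$-matrices, of all orders, with entries in $\{-1,0,1,2\}$.*

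(a) *No algorithm decides whether a matrix in $\mathcal A$ is $\mathcal G_{\rm pol}$-robust. This remains true if only rational vectors $q$ and rational polytopes are considered, and it is also true for $\mathcal G_{\rm cvx}$-robustness.*

(b) *The set of $\mathcal G_{\rm pol}$-robust integer matrices is not recursively enumerable.*

(c) *There is no computable function $\ell$ such that every matrix of order $n$ in $\mathcal A$ which is not $\mathcal G_{\rm pol}$-robust admits an unsolvable problem whose polytope has at most $\ell(n)$ vertices.*

**Proof.** (a): Let $X$ be a nonempty finite simplicial complex, and let $\Gamma$ be the graph of its barycentric subdivision. Then $X(\Gamma)$ is homeomorphic to $X$. Put
$$D\doteq\begin{pmatrix}1&2\\2&1\end{pmatrix},\qquad M\doteq M_\Gamma\oplus D\oplus\dots\oplus D\quad(\text{six copies of }D).$$
The matrix $D$ is nonsingular, has one negative eigenvalue, belongs to $\mathbf R_0$, and has $L(D)=\emptyset$. Hence $M\in\mathcal A$, and $M$ has at least six negative eigenvalues. Shrinking the last twelve coordinates to zero retracts $L(M)$ by deformation onto $L(M_\Gamma)$. By Lemmas 5.1 and 6.1, $\{g_M<0\}$ is homotopy equivalent to $X$.

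We claim that $\Omega\doteq\{g_M>0\}$ is always simply connected. Using the direct sum of normal forms,
$$g_M(\zeta,s)=g_{M_\Gamma}(\zeta)+\omega(s),\qquad\omega(s)=\sum_{j=1}^6g_D(s_j),\qquad(\zeta,s)\in E_\Gamma\times\mathbb R^6 .$$
By Lemma 5.1, $g_D\ge0$. Since $g_D\in\mathcal H$ is a function of one variable, it is positive away from zero. Thus $\omega(s)>0$ for $s\ne0$. The part of $\Omega$ where $s\ne0$ is
$$\Big\{(\zeta,t\theta):\ \zeta\in E_\Gamma,\ \theta\in S^5,\ t>\big(g_{M_\Gamma}(\zeta)^-/\omega(\theta)\big)^{1/2}\Big\}.$$
It is homeomorphic to $E_\Gamma\times S^5\times\mathbb R$, and so is simply connected. Its complement in the open set $\Omega$ lies in a subspace of codimension six. The claim follows by general position.

By Theorem 2.3(a) and (c), $g_M$ is removable if and only if $X$ is contractible. Theorem 5.2 now gives
$$X\text{ is not contractible}\iff M\text{ is }\mathcal G_{\rm cvx}\text{-robust}\iff M\oplus1\text{ is }\mathcal G_{\rm pol}\text{-robust}.$$
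The last condition is unchanged if only rational data are allowed. Since $M$ is computable from $X$, Novikov's theorem proves (a).

(b): For an integer matrix and a fixed $k$, consider the statement that the solution set is empty or unbounded for some $q$ and some polytope $C\ni0$ with at most $k$ vertices. This is a first-order sentence over the reals, so it is decidable by Tarski's theorem. Letting $k$ increase, we can enumerate the non-robust matrices. An enumeration of the robust ones would then contradict (a).

(c): Given $\ell$, one could decide robustness in $\mathcal A$ by testing the sentence with $k=\ell(n)$. □

The result can be stated without multifunctions.

**Corollary 6.3.** *No algorithm decides, for a rational symmetric matrix $A$ of arbitrary order $n$, whether the variational inequality*
$$z\in P:\quad\langle Az,z'-z\rangle\ge0\quad\forall\,z'\in P$$
*is solvable for every nonempty polyhedron $P$ with recession cone $\mathbb R^n_+$.*

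**Proof.** These polyhedra are the sets $P=-q-C+\mathbb R^n_+$, where $C\ni0$ is a polytope. We have $q+\partial\sigma_C+N=\partial\sigma_{-P}$. Hence $x\in\mathcal S(q,M+\partial\sigma_C)$ if and only if $Mx$ belongs to $P$ and minimizes $\langle x,\cdot\rangle$ there. For $M\in\mathcal A$, this is the variational inequality with $A=M^{-1}$ and $z=Mx$. Compactness of the solution sets is automatic by (2), so Theorem 6.2(a) applies. □

**Example 6.4.** Let $\Gamma$ be a 4-cycle together with an isolated vertex, so that
$$M_\Gamma=\begin{pmatrix}-1&0&2&0&2\\0&-1&0&2&2\\2&0&-1&0&2\\0&2&0&-1&2\\2&2&2&2&-1\end{pmatrix}.$$
Then $X(\Gamma)$ is the disjoint union of a circle and a point. It is not contractible, and its Euler characteristic is one, so $\deg M_\Gamma=0$. By Theorem 5.3(a), $\mathcal S(q,M_\Gamma+\partial h)$ is nonempty and compact for every $q$ and every convex Lipschitz $h$. By Theorem 4.1, there are nevertheless $q$ and a bounded Lipschitz monotone $G$ with $\mathcal S(q,M_\Gamma+G)=\emptyset$.

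## Conclusion

The forms of robustness considered here coincide within García's class [5] and separate outside it. For $\mathbf R_0$-matrices, monotone perturbations are governed exactly by the degree. For nonsingular symmetric $\mathbf R_0$-matrices, convex perturbations are governed by removability of $g_M$, which is a homotopy condition on $L(M)$ and $L(M^{-1})$ except when $M$ has five negative eigenvalues. For support functions of polytopes, no algorithmic criterion exists.

We have not characterized $\mathcal G_{\rm cvx}$-robustness for nonsymmetric matrices, nor treated nonlinear asymptotic multifunctions. We also do not know whether $M\oplus1$ can be replaced by $M$ in Theorem 5.2(d).

## References

[1] S. Akbulut: A fake compact contractible 4-manifold, J. Differential Geom. 33 (1991) 335–356.

[2] H. Amann, E. Zehnder: Nontrivial solutions for a class of nonresonance problems and applications to nonlinear differential equations, Ann. Scuola Norm. Sup. Pisa Cl. Sci. 7 (1980) 539–603.

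[3] A. Cellina, A. Lasota: A new approach to the definition of topological degree for multi-valued mappings, Atti Accad. Naz. Lincei Rend. 47 (1969) 434–440.

[4] R. W. Cottle, J.-S. Pang, R. E. Stone: The Linear Complementarity Problem, Academic Press, Boston (1992).

[5] F. Flores-Bazán: Asymptotically bounded multifunctions and the MCP beyond copositivity, J. Convex Anal. 17 (2010) 253–276.

[6] F. Flores-Bazán, R. López: Asymptotic analysis, existence and sensitivity results for a class of multivalued complementarity problems, ESAIM Control Optim. Calc. Var. 12 (2006) 271–293.

[7] P. Franek, M. Krčál: Robust satisfiability of systems of equations, J. ACM 62 (2015), Article 26.

[8] M. S. Gowda: Polynomial complementarity problems, Pac. J. Optim. 13 (2017) 227–241; arXiv:1609.05267.

[9] M. S. Gowda, J.-S. Pang: Some existence results for multivalued complementarity problems, Math. Oper. Res. 17 (1992) 657–669.

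[10] M. S. Gowda, D. Sossa: Weakly homogeneous variational inequalities and solvability of nonlinear equations over cones, Math. Program. 177 (2019) 149–171.

[11] A. Hatcher: Notes on Basic 3-Manifold Topology, lecture notes, Cornell University.

[12] M. W. Hirsch: Differential Topology, Springer, New York (1976).

[13] R. Howe: On a class of linear complementarity problems of variable degree, in: Homotopy Methods and Global Convergence, Plenum, New York (1983) 155–177.

[14] R. Kirby: Akbulut's corks and h-cobordisms of smooth, simply connected 4-manifolds, Turkish J. Math. 20 (1996) 85–93; arXiv:math/9712231.

[15] J. Milnor: Lectures on the h-Cobordism Theorem, Princeton University Press, Princeton (1965).

[16] T. S. Motzkin, E. G. Straus: Maxima for graphs and a new proof of a theorem of Turán, Canad. J. Math. 17 (1965) 533–540.

[17] J. Parida, A. Sen: A class of nonlinear complementarity problems for multifunctions, J. Optim. Theory Appl. 53 (1987) 105–113.

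[18] J. F. Reineck: Continuation to the minimal number of critical points in gradient flows, Duke Math. J. 68 (1992) 185–194.

[19] R. T. Rockafellar, R. J.-B. Wets: Variational Analysis, Springer, Berlin (1998).

[20] S. Smale: On the structure of manifolds, Amer. J. Math. 84 (1962) 387–399.

[21] M. Tancer: Recognition of collapsible complexes is NP-complete, Discrete Comput. Geom. 55 (2016) 21–38; arXiv:1211.6254.

[22] I. A. Volodin, V. E. Kuznetsov, A. T. Fomenko: The problem of discriminating algorithmically the standard three-dimensional sphere, Russian Math. Surveys 29(5) (1974) 71–172.

[23] C. T. C. Wall: Differential Topology, Cambridge University Press, Cambridge (2016).
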